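# A minimax theorem for coupled problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ricceri's minimax theorem turns a strict minimax inequality into two global minima, and this conclusion survives bounded lower semicontinuous perturbations whose oscillation is smaller than the minimax gap. We determine what survives when such a perturbation couples $N$ problems, each posed on a Hausdorff space and satisfying the hypotheses of that theorem. The answer is $N+1$ global minima, and in general no more. A particular case reads as follows: Let $X$ be a product of $N$ Euclidean spheres and let $\varphi:X\to\mathbf R$ be bounded and lower semicontinuous. Then there is a linear function $L$ such that $\varphi+L$ has at least $N+1$ global minima in $X$. For a suitable $\varphi$, no $L$ gives more. We also give applications to farthest points and to Kirchhoff-type systems.

&nbsp;

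Throughout, $X_1,\dots,X_N$ are non-empty Hausdorff spaces and $Y_1,\dots,Y_N$ are non-empty convex subsets of real Hausdorff topological vector spaces. We put $X=\prod_jX_j$ and $Y=\prod_jY_j$. A polytope is the convex hull of a non-empty finite set.

A real function is inf-compact if its sublevel sets are compact. On a Hausdorff space, such a function is lower semicontinuous and attains its infimum.

We write $\mathcal M_j$ for the class of all $f:X_j\times Y_j\to\mathbf R$ such that the functions $f(\cdot,y)$ are all inf-compact, and the functions $f(x,\cdot)$ are either all concave or all quasi-concave and continuous. For $f\in\mathcal M_j$, let
$$\alpha_f=\sup_{Y_j}\inf_{X_j}f\ ,\qquad \beta_f=\inf_{X_j}\sup_{Y_j}f\ .$$

By a *coupling* we mean a bounded function $\varphi:X\to\mathbf R$ whose restriction to each compact set is lower semicontinuous. The oscillation of a function in its $j$-th variable is
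$$\operatorname{osc}_j\varphi=\sup\{\varphi(x)-\varphi(x') : x_i=x'_i\ \text{ for all } i\neq j\}\ .$$

From his minimax theorem in [6], Ricceri derived a perturbation result ([7], Theorem 1). With the refinement given in [8], it yields the following.

> **THEOREM A.** - Let $N=1$, let $f\in\mathcal M_1$ and let $\varphi$ be a coupling such that $\alpha_f+\operatorname{osc}_1\varphi<\beta_f$. Then, for some $\bar y\in Y$, the function $f(\cdot,\bar y)+\varphi$ has at least two global minima.

The presence of $\varphi$ suggests a question. Take $N$ functions $f_j\in\mathcal M_j$ with $\alpha_{f_j}<\beta_{f_j}$. By Theorem A, the function $x\to\sum_jf_j(x_j,y_j)$ has at least $2^N$ global minima for some $y\in Y$. How many can still be obtained after adding a small function $\varphi$ which depends on all the variables at once?

The consequences of [6] known to us guarantee two global minima. This includes those in [9], which extend Tsar'kov's theorem [12] on non-convex sets. Our main result gives the exact answer.

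> **THEOREM 1.** - Let $f_j\in\mathcal M_j$ and let $\varphi$ be a coupling such that
> $$\alpha_{f_j}+\operatorname{osc}_j\varphi<\beta_{f_j}\qquad (j=1,\dots,N)\ .\tag{1}$$
> Then, for some $\bar y\in Y$, the function $x\to\varphi(x)+\sum_jf_j(x_j,\bar y_j)$ has at least $N+1$ global minima in $X$.

So the admissible size of $\varphi$ does not deteriorate with $N$. We shall see that $N+1$ is optimal, even for arbitrarily small $\varphi$ (Theorem 4), and that the bound in $(1)$ is sharp (Remark 4).

In the model case $X_j=\{-1,1\}$, $Y_j=\mathbf R$, $f_j(x,y)=xy$, Theorem 1 follows easily from Lebesgue's covering theorem, since the minima carry finitely many labels. When the $X_j$ are circles, the minima can move, merge and be permuted as $y$ varies, and no such labelling is available. This is the difficulty that the proof has to overcome.

The proof gives a more general statement. For $f\in\mathcal M_j$ and a positive integer $m$, put
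$$\beta^{(m)}_f=\inf_{x^1,\dots,x^m\in X_j}\ \sup_{y\in Y_j}\ \min_{1\le i\le m}f(x^i,y)\ .$$
Since $\beta_f^{(1)}=\beta_f$, Theorem 1 is the case $m_1=\dots=m_N=1$ of the next result.

> **THEOREM 2.** - Let $f_j\in\mathcal M_j$, let $m_1,\dots,m_N$ be positive integers and let $\varphi$ be a coupling such that
> $$\alpha_{f_j}+\operatorname{osc}_j\varphi<\beta^{(m_j)}_{f_j}\qquad (j=1,\dots,N)\ .\tag{2}$$
> Then, for some $\bar y\in Y$, the function $x\to\varphi(x)+\sum_jf_j(x_j,\bar y_j)$ has at least $m_1+\dots+m_N+1$ global minima in $X$.

We need three propositions. The first two use Čech cohomology with rational coefficients, denoted by $\check H^*$, and two classical facts about compact Hausdorff spaces.

$(F_1)$ A continuous surjection whose fibres have the cohomology of a point induces an isomorphism in cohomology (the Vietoris-Begle theorem; [11], Theorem 6.9.15).

$(F_2)$ If a finite group $\Gamma$ acts on $K$, the projection $K\to K/\Gamma$ induces an isomorphism of $\check H^*(K/\Gamma)$ onto the subspace of $\Gamma$-invariant classes in $\check H^*(K)$ ([2], Theorem III.7.2).

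Let $\pi:G\to Z$ be a continuous surjection between compact Hausdorff spaces and let $k$ be a positive integer. Let $CG=([0,1]\times G)/(\{0\}\times G)$ be the cone over $G$, whose points we write as $tw$. The $k$-fold *fibrewise join* of $\pi$ is
$$J=\Big\{(z,t_1w^1,\dots,t_kw^k)\in Z\times (CG)^k:\ \sum_it_i=1,\ \ \pi(w^1)=\dots=\pi(w^k)=z\Big\}\ .$$
It is Hausdorff, and it is compact, being a continuous image of a compact set. Each $t_i$ is continuous on $J$, and $w^i$ is well defined and continuous where $t_i>0$. Let $q:J\to Z$ be the projection.

> **PROPOSITION 1.** - If every fibre of $\pi$ has at most $k$ points, then $q^*:\check H^*(Z)\to\check H^*(J)$ is injective.

PROOF. For $k=1$, the map $q$ is a homeomorphism, so let $k\ge2$. The symmetric group $\Gamma$ on $k$ letters acts on $J$ by permuting the last $k$ entries, and $q$ factors as
$$J\longrightarrow J/\Gamma\longrightarrow Z\ .$$
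The first map is injective in cohomology by $(F_2)$. By $(F_1)$, it suffices to show that the fibres of the second map have the cohomology of a point.

Fix $z\in Z$ and put $A=\pi^{-1}(z)$, $K=q^{-1}(z)$. The fibre in question is $K/\Gamma$. The space $K$ is the join of $k$ copies of the non-empty finite set $A$. Thus it is the simplicial complex with maximal simplices
$$[(1,a_1),\dots,(k,a_k)]\ ,\qquad a_1,\dots,a_k\in A\ ,$$
and its reduced homology vanishes outside the top degree $k-1$. By $(F_2)$ and duality, we only have to show that every $\Gamma$-invariant rational $(k-1)$-cycle is zero.

Regard a $(k-1)$-chain as a function $c:A^k\to\mathbf Q$, the simplices being oriented as written above. Reordering the vertices changes the orientation by the sign of the permutation. Hence $c$ is invariant exactly when it is an alternating function. If $c$ is a cycle, then
$$\sum_{a\in A}c(a,a_2,\dots,a_k)=0\qquad\text{for all } a_2,\dots,a_k\in A\ .\tag{3}$$
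Suppose that $c$ is an invariant cycle and $c(a_1,\dots,a_k)\ne0$. Then $a_1,\dots,a_k$ are distinct, so they exhaust $A$. Every term in $(3)$ with $a\ne a_1$ therefore has a repeated entry and vanishes. This gives $c(a_1,\dots,a_k)=0$, a contradiction. $\triangle$

> **PROPOSITION 2.** - Let $P_j\subseteq Y_j$ be non-empty compact convex sets, let $m_1,\dots,m_N$ be positive integers, let $G$ be a compact Hausdorff space and let $\pi=(\pi_1,\dots,\pi_N):G\to\prod_jP_j$ be a continuous surjection. For each $j$ and each $w\in G$, let $C_j(w)$ be a convex subset of $P_j$. Assume that, for each $j$:
>
> $(a)$ the set $\{w\in G: z\in C_j(w)\}$ is open for every $z\in P_j$;
>
> $(b)$ $\pi_j(w)\notin C_j(w)$ for every $w\in G$;
>
> $(c)$ $C_j(w^1)\cap\dots\cap C_j(w^{m_j})\neq\emptyset$ whenever the (not necessarily distinct) points $w^1,\dots,w^{m_j}$ lie in one fibre of $\pi$.
>
> Then some fibre of $\pi$ has at least $m_1+\dots+m_N+1$ points.

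PROOF. Put $k=m_1+\dots+m_N$ and suppose that every fibre has at most $k$ points.

The $m_j$-tuples appearing in $(c)$ form a compact subset of $G^{m_j}$. So, by $(a)$, some finite set $D_j\subseteq P_j$ meets all the intersections in $(c)$. Replace $P_j$ by $\operatorname{conv}(D_j)$, $G$ by $\pi^{-1}(\prod_j\operatorname{conv}(D_j))$, and $C_j(w)$ by $C_j(w)\cap\operatorname{conv}(D_j)$. All the hypotheses are preserved, and we may now regard $P_j$ as a polytope in some $\mathbf R^{d_j}$, with $d_j\ge1$.

Let $\Sigma_j$ be the sphere $\mathbf R^{d_j}\cup\{\infty\}$. Tietze's theorem, followed by the nearest point projection onto $P_j$, provides a retraction $\rho_j:\Sigma_j\to P_j$. Put $\Sigma=\prod_j\Sigma_j$, $\rho=\rho_1\times\dots\times\rho_N$ and
$$G'=\{(s,w)\in\Sigma\times G:\rho(s)=\pi(w)\}\ .$$
The projection $G'\to\Sigma$ is onto and its fibres have at most $k$ points. Let $J$ be its $k$-fold fibrewise join, with projection $q=(q_1,\dots,q_N):J\to\Sigma$. For $\zeta\in J$ with $t_i(\zeta)>0$, we write $w^i(\zeta)$ for the $G$-component of the $i$-th point of $\zeta$. Thus
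$$\pi(w^i(\zeta))=\rho(q(\zeta))\ .\tag{4}$$

Split $\{1,\dots,k\}$ into disjoint sets $I_1,\dots,I_N$ with $m_1,\dots,m_N$ elements, and put
$$I_j(\zeta)=\Big\{i\in I_j:t_i(\zeta)\ge\frac1{2k}\Big\}\ ,\qquad J_j=\{\zeta\in J:I_j(\zeta)\neq\emptyset\}\ .$$
The sets $J_j$ are compact. Their interiors cover $J$, since $\max_it_i\ge1/k$.

We claim that the restriction of $q_j$ to $J_j$ is null-homotopic. For $z\in D_j$, let
$$U_z=\{\zeta\in J_j: z\in C_j(w^i(\zeta))\ \text{ for all } i\in I_j(\zeta)\}\ .$$
The complement of $U_z$ in $J_j$ is the union, over $i\in I_j$, of the sets
$$\Big\{\zeta\in J: t_i(\zeta)\ge \frac1{2k},\ \ z\notin C_j(w^i(\zeta))\Big\}\ ,$$
which are closed by $(a)$. So $U_z$ is open in $J_j$. By $(4)$ and the choice of $D_j$, the sets $U_z$ cover $J_j$. Take a partition of unity $\{\theta_z\}$ subordinate to this cover and define $h_j:J_j\to P_j$ by
$$h_j(\zeta)=\sum_{z\in D_j}\theta_z(\zeta)z\ .$$
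By convexity, $h_j(\zeta)\in C_j(w^i(\zeta))$ for all $i\in I_j(\zeta)$.

If $h_j(\zeta)=q_j(\zeta)$ for some $\zeta\in J_j$, then $q_j(\zeta)\in P_j$. Hence $(4)$ gives $h_j(\zeta)=\pi_j(w^i(\zeta))$ for $i\in I_j(\zeta)$, contradicting $(b)$. So $h_j$ and $q_j$ differ at every point of $J_j$. Identify $\Sigma_j$ with the unit sphere of $\mathbf R^{d_j+1}$. Then $(1-t)q_j-th_j$ never vanishes for $t\in[0,1]$, and its normalization is a homotopy from $q_j$ to $-h_j$. The latter map factors through the contractible set $P_j$, which proves the claim.

Let $e_j$ generate $\check H^{d_j}(\Sigma_j)$. By the claim, $q_j^*e_j$ comes from $\check H^{d_j}(J,J_j)$. Therefore the cup product
$$q_1^*e_1\smile\dots\smile q_N^*e_N=q^*(e_1\times\dots\times e_N)$$
comes from $\check H^*(J,J_1\cup\dots\cup J_N)=0$. Since $e_1\times\dots\times e_N\ne0$ in $\check H^*(\Sigma)$, this contradicts Proposition 1. $\triangle$

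REMARK 1. - For $N=m_1=1$ and $\pi$ the identity, Proposition 2 is the Fan-Browder fixed point theorem ([3]). It also contains Lebesgue's covering theorem. Indeed, suppose that finitely many closed sets cover $[0,1]^N$, none of them meeting two opposite faces. Let $G$ be their disjoint union and, on each set, put $C_j(w)=\{e\}$, where $y_j=e$ is a face which that set misses.

The proofs above combine several known ideas. The cup product argument on a fibrewise join is due to Schwarz [10]. Karasev [5] proved Lebesgue's theorem through the cohomology ring of a product of spheres (see also [1]). Alternating rational cohomology is a standard tool for finite maps (see, for instance, [4]), and Proposition 1 may well be familiar to topologists. We have not found Proposition 2 in the literature. Notice that Proposition 1 fails with coefficients in $\mathbf Z/2$, as the double cover of the projective plane shows.

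> **PROPOSITION 3.** - Let $f_j\in\mathcal M_j$, let $\varphi$ be a coupling and put $g(x,y)=\varphi(x)+\sum_jf_j(x_j,y_j)$. Let $P_j\subseteq Y_j$ be a polytope to which all the functions $f_j(x_j,\cdot)$ restrict continuously, and let $P=\prod_jP_j$. Then the set
> $$G=\{(x,y)\in X\times P: x \text{ is a global minimum of } g(\cdot,y)\}$$
> is compact and projects onto $P$.

PROOF. Each $f_j(\cdot,y_j)$ is bounded below and $\varphi$ is bounded. So every sublevel set of $g(\cdot,y)$ lies in a product of sublevel sets of the functions $f_j(\cdot,y_j)$. On this compact product, $g(\cdot,y)$ is lower semicontinuous. Hence $g(\cdot,y)$ is inf-compact, and $G$ projects onto $P$.

Let $Q=\prod_jQ_j$, where the $Q_j\subseteq P_j$ are polytopes, and let $V(Q)$ be the product of their vertex sets. Applying quasi-concavity to each summand, we get
$$g(x,y)\ge\min_{v\in V(Q)}g(x,v)\qquad\text{for all }(x,y)\in X\times Q\ .\tag{5}$$
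Suppose that $g(x^0,y^0)>t$. The point $y^0$ has arbitrarily small neighbourhoods in $P$ of the form $Q$, so we can choose one with $g(x^0,v)>t$ for all $v\in V(Q)$. These finitely many inequalities persist in a neighbourhood $U$ of $x^0$. By $(5)$, $g>t$ on $U\times Q$. Thus $g$ is lower semicontinuous on $X\times P$.

The function $\mu(y)=\min_Xg(\cdot,y)$ is upper semicontinuous on $P$. So $G=\{g-\mu\le0\}$ is closed, and $M=\sup_P\mu$ is finite. By $(5)$ with $Q=P$, the set $G$ lies in the compact set
$$\Big(\bigcup_{v\in V(P)}\{x\in X:g(x,v)\le M\}\Big)\times P\ .\qquad\triangle$$

PROOF OF THEOREM 2. Put $r_j=\alpha_{f_j}+\operatorname{osc}_j\varphi$, which is a real number by $(2)$. Call a set $D\subseteq Y_j$ *sufficient* if, for all $x^1,\dots,x^{m_j}\in X_j$, there is $z\in D$ such that
$$\min_if_j(x^i,z)>r_j\ .\tag{6}$$
By $(2)$, $Y_j$ is sufficient.

Every sufficient set $D$ has a finite sufficient subset. To see this, let $\hat X_j=X_j\cup\{\infty\}$ be the one-point compactification, which is compact though possibly not Hausdorff. By inf-compactness, the sets
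$$O_z=\hat X_j\setminus\{x\in X_j:f_j(x,z)\le r_j\}$$
are open, and they all contain $\infty$. Their powers $O_z^{m_j}$, with $z\in D$, cover the compact space $\hat X_j^{m_j}$. A finite subcover gives the required subset.

Choose a finite sufficient set $D_j\subseteq Y_j$. We may assume that all the functions $f_j(x,\cdot)$ are continuous on $\operatorname{conv}(D_j)$. This needs an argument only in the concave case. There, let $R$ be the relative interior of $\operatorname{conv}(D_j)$ and fix $b\in R$. By concavity, if $z\in D_j$ satisfies $(6)$, so does $(1-t)z+tb\in R$ for small $t>0$. Hence $R$ is sufficient. Concave functions are continuous on $R$, so it is enough to replace $D_j$ by a finite sufficient subset of $R$.

Now put $P_j=\operatorname{conv}(D_j)$, take $G$ from Proposition 3, and define, for $(x,y)\in G$,
$$\pi(x,y)=y\ ,\qquad C_j(x,y)=\{z\in P_j:f_j(x_j,z)>r_j\}\ .$$
These sets are convex. Condition $(a)$ of Proposition 2 holds by lower semicontinuity, and $(c)$ holds because $D_j$ is sufficient.

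To check $(b)$, let $(x,y)\in G$. Compare $x$ with the point obtained by replacing $x_j$ with a global minimum of $f_j(\cdot,y_j)$. This gives
$$f_j(x_j,y_j)\le\inf_{X_j}f_j(\cdot,y_j)+\operatorname{osc}_j\varphi\le r_j\ ,$$
that is, $y_j\notin C_j(x,y)$. By Proposition 2, some fibre of $\pi$ has at least $m_1+\dots+m_N+1$ points, which is the assertion. $\triangle$

The theorem in [6] says that uniqueness of the global minima forces the minimax equality. In the compact case, Proposition 2 gives a counterpart for $N$ minima which needs no additive structure. We write $y|_jz$ for the point $y$ with its $j$-th coordinate replaced by $z$.

> **THEOREM 3.** - Let $K$ be a non-empty compact Hausdorff space, let the sets $Y_j$ be compact and let $g:K\times Y\to\mathbf R$ be lower semicontinuous. Assume that each $g(x,\cdot)$ is continuous, and quasi-concave in each variable $y_j$ separately. Assume also that each $g(\cdot,y)$ has at most $N$ global minima.
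>
> Then there are $(\bar x,\bar y)\in K\times Y$ and an index $j$ such that
> $$g(\bar x,\bar y|_jz)\le g(\bar x,\bar y)\le g(x,\bar y)\qquad\text{for all } x\in K,\ z\in Y_j\ .$$
> In particular, the function $(x,z)\to g(x,\bar y|_jz)$ satisfies the minimax equality.

PROOF. The function $\mu(y)=\min_Kg(\cdot,y)$ is upper semicontinuous. So $G=\{(x,y):g(x,y)\le\mu(y)\}$ is compact, and it projects onto $Y$. The convex sets
$$C_j(x,y)=\{z\in Y_j:g(x,y|_jz)>\mu(y)\}$$
satisfy $(a)$ and $(b)$ of Proposition 2. Since no fibre has $N+1$ points, $(c)$ must fail for $m_1=\dots=m_N=1$. Hence $C_j(\bar x,\bar y)=\emptyset$ for some $j$ and some $(\bar x,\bar y)\in G$. $\triangle$

We turn to linear perturbations, where we also prove the optimality of our counts. The Carathéodory number of a compact subset $K$ of a Euclidean space is the least $c$ such that every point of $\operatorname{conv}(K)$ is a convex combination of $c$ points of $K$.

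> **THEOREM 4.** - Let each $X_j$ be a non-convex compact subset of a Euclidean space $E_j$, with Carathéodory number $c_j$, and put $\nu=1+\sum_j(c_j-1)$.
>
> $(i)$ For every bounded lower semicontinuous $\varphi:X\to\mathbf R$, there is $\bar y\in\prod_jE_j$ such that the function $x\to\varphi(x)+\sum_j\langle x_j,\bar y_j\rangle$ has at least $\nu$ global minima in $X$.
>
> $(ii)$ Suppose that each $X_j$ is a sphere ($c_j=2$), or the vertex set of a simplex with $c_j$ vertices, or the set of rank-one orthogonal projections of $\mathbf C^{c_j}$ in the space of Hermitian matrices. Then there are lower semicontinuous functions $\varphi$, with $\sup_X|\varphi|$ arbitrarily small, such that no linear perturbation of $\varphi$ has more than $\nu$ global minima in $X$.

PROOF. $(i)$ Choose $v_j\in\operatorname{conv}(X_j)$ which is not a convex combination of $c_j-1$ points of $X_j$. Take $Y_j=E_j$, $m_j=c_j-1$ and $f_j(x,y)=\langle x-v_j,y\rangle$. Then $\alpha_{f_j}=0$. Any $m_j$ points of $X_j$ can be strictly separated from $v_j$, so $\beta^{(m_j)}_{f_j}=+\infty$. Theorem 2 applies.

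$(ii)$ In each of the three cases there is a lower semicontinuous function $\ell_j:X_j\to\{0,\dots,c_j-1\}$ with the following property:

$(P)$ if a linear function attains its minimum over $\{\ell_j\le i\}$ at two distinct points, then it attains that minimum at a point where $\ell_j<i$.

For a sphere, let $\ell_j$ be $0$ at one point and $1$ elsewhere; a linear function with two minima on the sphere is constant there. For a vertex set, let $\ell_j$ be any bijection.

For the projections, let $\ell_j$ be the least $i$ such that the range lies in $\mathbf C^{i+1}\times\{0\}$. The minima of a linear function on $\{\ell_j\le i\}$ correspond to the lines in the lowest eigenspace of a Hermitian form on $\mathbf C^{i+1}$. If there are two such lines, that eigenspace has dimension at least two. It then contains a line of $\mathbf C^i\times\{0\}$, which gives $(P)$.

Put $\ell(x)=\sum_j\ell_j(x_j)$ and $\varphi=\varepsilon\sqrt\ell$, with $\varepsilon>0$. Fix $y$, and let $x,x'$ be global minima of the function $\Phi(x)=\varphi(x)+\sum_j\langle x_j,y_j\rangle$ such that $\ell(x)=\ell(x')=s$. Since $\ell$ takes at most $\nu$ values, it suffices to show that $x=x'$.

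Fix $j$ and put $t=\ell_j(x'_j)-\ell_j(x_j)$. Exchanging the $j$-th coordinates of $x$ and $x'$ changes $\Phi(x)+\Phi(x')$ by
$$\varepsilon\big(\sqrt{s+t}+\sqrt{s-t}-2\sqrt s\big)\ .$$
This quantity cannot be negative, so $t=0$ by strict concavity. Let $i=\ell_j(x_j)=\ell_j(x'_j)$. Since $\varphi$ is strictly increasing in $\ell_j$, both $x_j$ and $x_j'$ minimize $\langle\cdot,y_j\rangle$ on $\{\ell_j\le i\}$, and no point with $\ell_j<i$ does. By $(P)$, $x_j=x_j'$. $\triangle$

REMARK 2. - Part $(ii)$ shows that the count in Theorem 2 is optimal for every choice of $m_1,\dots,m_N$. It also shows that Theorem 3 is false if $N+1$ minima are allowed. Take $K=\{-1,1\}^N$, $Y_j=[-1,1]$ and $g(x,y)=\varphi(x)+\langle x,y\rangle$, with $\varphi$ as above and $0\le\varphi<1$. At a global minimum one has $x_jy_j<1$, so $g(x,y|_jx_j)>g(x,y)$ for every $j$.

REMARK 3. - The number $\nu$ can be much larger than the Carathéodory number of $X$ itself. For a product of $N$ circles, the latter is $2$, because every point of a disc is the midpoint of two points of its boundary. Nevertheless, $\nu=N+1$. In physical terms, any system of $N$ classical unit spins, with any continuous interaction, has at least $N+1$ ground states in a suitable site-dependent external field.

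The two applications given in [7] also have coupled versions. We begin with farthest points. For a non-empty compact set $K$ in a normed space, put
$$r(K)=\min_{x\in K}\max_{x'\in K}\|x-x'\|\ .$$

> **THEOREM 5.** - Let each $X_j$ be a compact subset of a normed space $E_j$, with more than one point, and let $Y_j\subseteq E_j$ be a convex set such that $X_j\subseteq\overline{Y_j}$. Let $\gamma:X\to\mathbf R$ be bounded and upper semicontinuous, and let
> $$\lambda>\max_j\frac{\operatorname{osc}_j\gamma}{r(X_j)}\ .$$
> Then, for some $\bar y\in Y$, the function $x\to\gamma(x)+\lambda\sum_j\|x_j-\bar y_j\|$ has at least $N+1$ global maxima in $X$.

PROOF. Put $\delta_j=\frac12\big(r(X_j)-\lambda^{-1}\operatorname{osc}_j\gamma\big)>0$. Cover $X_j$ by finitely many open balls of radius $\delta_j$ centred in $Y_j$, and let $P_j$ be the convex hull of the centres. Take $G$ from Proposition 3, with $f_j(x,y)=-\lambda\|x-y\|$ and $\varphi=-\gamma$. The convex sets
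$$C_j(x,y)=\{z\in P_j:\|z-x_j\|<\delta_j\}$$
satisfy $(a)$ and $(c)$ of Proposition 2, with $m_j=1$.

Given $(x,y)\in G$, choose $x'\in X_j$ with $\|x'-x_j\|\ge r(X_j)$. The maximality of $x$ gives
$$\|x_j-y_j\|\ge\|x'-y_j\|-\lambda^{-1}\operatorname{osc}_j\gamma\ge2\delta_j-\|x_j-y_j\|\ .$$
So $\|x_j-y_j\|\ge\delta_j$, which is $(b)$. Proposition 2 completes the proof. $\triangle$

REMARK 4. - We have $r(K)\ge\frac12\operatorname{diam}(K)$ and $\operatorname{osc}_j\gamma\le2\sup_X|\gamma|$. So, already for $N=1$, Theorem 5 improves Corollary 1 of [7], which requires $\lambda>4\sup_X|\gamma|/\operatorname{diam}(X)$.

For $N=1$, the constant $r(X)$ is optimal for every $X$. Let $x_0$ realize the minimum defining $r(X)$, let $\omega>\lambda r(X)$, and let $\gamma$ equal $\omega$ at $x_0$ and $0$ elsewhere. By the triangle inequality, $x_0$ is the only global maximum, whatever $y$ is.

This example also shows that $(1)$ is sharp for every $N$. Take $X_1=Y_1=[-1,1]$ and $f_1(x,y)=-|x-y|$, so that $\beta_{f_1}-\alpha_{f_1}=1$. Let the other $N-1$ factors be spheres, as in Theorem 4, and let $\varphi'$ be the function given for them by part $(ii)$ (with $\varphi'=0$ if $N=1$). For any $\omega>1$, the coupling $\varphi'-\omega\mathbf 1_{\{x_1=0\}}$ has oscillation $\omega$ in the first variable, and it never produces more than $N$ global minima.

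Finally, we consider systems of Kirchhoff type. Let $\Omega\subset\mathbf R^n$ be a smooth bounded domain and let $p>1$. If $p>n$, let $\mathcal E_1$ be the class $C^1(\mathbf R)$. If $p\le n$, let it be the class of all $F\in C^1(\mathbf R)$ such that $|F'(\xi)|\le C(1+|\xi|^{s-1})$ for some $C>0$ and $s\ge1$, with $s<\frac{np}{n-p}$ when $p<n$. For $u\in W^{1,p}(\Omega)^N$, put
$$D(u)=\Big(\int_\Omega|\nabla u_1|^pdx,\dots,\int_\Omega|\nabla u_N|^pdx\Big)\ .$$

> **THEOREM 6.** - For each $j$, let $F_j,\sigma_j\in\mathcal E_1$ satisfy the following conditions:
>
> $(a_1)$ $\sigma_j$ is strictly monotone;
>
> $(a_2)$ $F_j(\xi)/(1+|\sigma_j(\xi)|)\to+\infty$ as $|\xi|\to+\infty$;
>
> $(a_3)$ there are $\xi_j^-<\xi_j<\xi_j^+$ such that $\delta_j:=F_j(\xi_j)-\max\{F_j(\xi_j^-),F_j(\xi_j^+)\}>0$.
>
> Let $a>0$, let $b_j\in L^\infty(\Omega)$ have positive essential infimum, and let $T_j\subseteq L^\infty(\Omega)$ be convex and weakly-star dense. Let $\chi:[0,+\infty[^N\to\mathbf R$ be $C^1$, bounded and non-decreasing in each variable. Let $W\in C^1(\mathbf R^N)$ be bounded, with bounded gradient. Finally, let
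> $$\lambda>\max_j\frac{\frac1p\operatorname{osc}_j\chi+|\Omega|\operatorname{osc}_jW}{\delta_j\int_\Omega b_j\,dx}\ .\tag{7}$$
> Then there are $\gamma_j\in T_j$ such that the system
> $$\begin{cases}-\big(a+\partial_j\chi(D(u))\big)\operatorname{div}(|\nabla u_j|^{p-2}\nabla u_j)=\gamma_j(x)\sigma_j'(u_j)-\lambda b_j(x)F_j'(u_j)-\partial_jW(u)&\text{in }\Omega\\[4pt] \dfrac{\partial u_j}{\partial\mathbf n}=0&\text{on }\partial\Omega\end{cases}$$
> ($j=1,\dots,N$; $\mathbf n$ is the outer normal) has at least $N+1$ weak solutions which are global minima of its energy functional in $W^{1,p}(\Omega)^N$.

PROOF. Let $X_j$ be $W^{1,p}(\Omega)$ with the weak topology, let $Y_j=T_j$, and put
$$f_j(v,\gamma)=\int_\Omega\Big(\frac ap|\nabla v|^p+\lambda b_jF_j(v)-\gamma\,\big(\sigma_j(v)-\sigma_j(\xi_j)\big)\Big)dx\ ,$$
$$\varphi(u)=\frac1p\chi(D(u))+\int_\Omega W(u)\,dx\ .$$
By the Rellich-Kondrachov theorem and the monotonicity of $\chi$, both $f_j(\cdot,\gamma)$ and $\varphi$ are sequentially weakly lower semicontinuous. Weakly compact subsets of $W^{1,p}(\Omega)^N$ are metrizable, so $\varphi$ is a coupling. Moreover,
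$$\operatorname{osc}_j\varphi\le\tfrac1p\operatorname{osc}_j\chi+|\Omega|\operatorname{osc}_jW\ .$$

By $(a_2)$, $F_j$ is bounded below, and the integrand of $f_j(\cdot,\gamma)$ is at least $\frac ap|\nabla v|^p+cF_j(v)-C$ for some $c,C>0$. So $\int_\Omega|\nabla v|^pdx$ and $\int_\Omega F_j(v)dx$ are bounded on each sublevel set. Since $F_j$ is coercive, the medians of $v$ are bounded there too, and the Poincaré inequality shows that the sublevel set is bounded. By reflexivity and the Eberlein-Šmulian theorem, it is weakly compact. As $f_j(v,\cdot)$ is affine, $f_j\in\mathcal M_j$.

We estimate the minimax gap as in the proof of Theorem 5 of [7]. By $(a_1)$, the two numbers $\sigma_j(\xi_j^\pm)-\sigma_j(\xi_j)$ have opposite signs. Testing with the constant functions $\xi_j^\pm$ gives
$$\alpha_{f_j}\le\lambda\max\{F_j(\xi_j^-),F_j(\xi_j^+)\}\int_\Omega b_j\,dx\ .$$
If $v$ is not the constant $\xi_j$, then $\sigma_j(v)-\sigma_j(\xi_j)$ is a non-zero element of $L^1(\Omega)$. By the density of $T_j$, we then have $\sup_{T_j}f_j(v,\cdot)=+\infty$. Hence
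$$\beta_{f_j}=\lambda F_j(\xi_j)\int_\Omega b_j\,dx\ .$$

Thus $(7)$ implies $(1)$. By Theorem 1, there are $\gamma_j\in T_j$ such that $u\to\varphi(u)+\sum_jf_j(u_j,\gamma_j)$ has at least $N+1$ global minima. Up to an additive constant, this is the energy functional of the system. It is Gâteaux differentiable by the growth assumptions, so its minima are weak solutions. $\triangle$

REMARK 5. - One may take $T_j=C_0^\infty(\Omega)$. For $N=1$ and $W=0$, we recover the conclusion of Theorem 6 of [7], with the growth conditions placed on the derivatives.

Our argument counts the minima but gives no information on their relative position. We do not know the answer to the following question.

PROBLEM 1. - Let $X$ be a product of $N\ge3$ Euclidean spheres. In Theorem 4$(i)$, can $\bar y$ always be chosen so that $N+1$ of the global minima are affinely independent?
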